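\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}

\title{Acceleration Within the Error Tolerance and\\ Optimal Selections of Inexact Proximal Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inexact proximal gradient method may move to any point that solves its $k$th subproblem within a tolerance $\delta_k$. This paper determines how much can be gained from that freedom. For one block and every non-increasing tolerance sequence, we give matching upper and lower bounds on the minimax error of selection rules that use local first-order information. The rate $\cO(1/N^2)$ is attainable if and only if $\inf_k k^2\delta_k>0$. For $\delta_k=D/k^2$ and initial distance $R$, its best constant is $e^{R^2/4D}$ up to polynomial factors. For $\delta_k=D/(k^2\log(k+1))$ there is a phase transition at $D=R^2/8$. Below this value no rule improves on the order $1/N$, and above it the optimal exponent is $16D/(R^2+8D)$. A monotone rule with clipped momentum gives all of these upper bounds. For the cyclic method with any number of blocks, $1/k^2$ remains the smallest order of tolerance that permits full acceleration.
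\end{abstract}

\section{Introduction}

We ask how fast an inexact proximal gradient method can be made by choosing its errors well. The setting is the composite problem
\begin{equation}\label{eq:problem}
F^*:=\min\Big\{F(x):=f(x)+\sum_{i=1}^p\Psi_i(x_i)\ :\ x=(x_1,\dots,x_p)\in\R^n\Big\},
\end{equation}
with a smooth convex term $f$ and proper closed convex regularizers $\Psi_i$. For this problem Maia, Gutman, and Hughes \cite{MGH} introduced the Inexact Cyclic Block Proximal Gradient (I-CBPG) method. In cycle $k$, each block moves to some $\delta_k$-approximate solution of its proximal subproblem. The method is therefore specified only once a selection from a set-valued map has been fixed. For coercive $F$ and $\delta_k=\cO(1/k^2)$, they obtain an $\cO(1/k)$ rate for all monotone selections. They also prove that a gradient error can be absorbed into the tolerance. Read in the other direction, this says that the tolerance can be spent on a deliberate perturbation of the gradient. What is the rate of the \emph{best} selection?

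Analyses of inexact methods usually concern the worst selection \cite{SLB,DGN,BTB}. Deliberate perturbations appear in superiorization \cite{CDH} and in inertial methods that limit their momentum online \cite{AA}, where summability conditions ensure that convergence survives. The closest work in spirit is that of Banert et al.\ \cite{Banert}, who train a network to choose deviations from the exact step within a safe set. They observe large speedups, while their worst-case rate is at best that of the exact method. They also note that the accelerated method \cite{Nesterov,FISTA} can be written in terms of deviations. The standard bound on its momentum is $\cO(R/k)$, where $R$ is the initial distance to a solution. This yields an accelerated selection when $\delta_k$ exceeds a large multiple of $R^2/k^2$, and leaves smaller tolerances undecided.

On the side of lower bounds, the classical $\Omega(1/N^2)$ bound \cite{NY} does not involve the tolerance. Recent bounds for gradient descent \cite{YL} and the heavy-ball method \cite{MZ} restrict the form of the update, whereas we restrict its distance from the exact one. Movement has been studied in its own right. Gradient descent on quadratics with condition number $\kappa$ has worst-case path length of order $R\sqrt{\log\kappa}$ in high dimension \cite{GBR}, and \cite{MG} bounds the movement of online selectors in nested convex sets. We know of no earlier work that determines the best convergence rate under a prescribed sequence of tolerances.

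\subsection{Contributions and Outline}

\begin{itemize}
\item Section \ref{sec:selection} defines selection rules and states the Optimal Selection Theorem (Theorem \ref{thm:main}). For one block and any non-increasing tolerances, it reduces the minimax error to a problem about scalar sequences. The two bounds agree up to a constant factor and an arbitrarily small rescaling of $R$.
\item Section \ref{sec:upper} proves the upper bound with a rule that never increases $F$. The rule needs neither $R$, nor the horizon, nor the future tolerances.
\item Section \ref{sec:lower} proves the lower bound. It holds for randomized rules and without a regularizer.
\item Section \ref{sec:rates} derives explicit rates and sharp thresholds for fixed and decreasing tolerances, and then treats several blocks. The order $1/k^2$, which is the slowest decay covered by \cite[Theorem 3.6]{MGH}, turns out to be the fastest decay that leaves room for the rate $\cO(1/N^2)$. Under the usual condition $\sum_k\sqrt{\delta_k}<\infty$, no rule improves the worst-case order at all.
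\end{itemize}

\section{Selections of the Inexact Proximal Map and the Optimal Selection Theorem}\label{sec:selection}

The method of \cite{MGH} allows a fixed positive definite pre-conditioner in each block. A blockwise linear change of variables turns these into identity matrices. We therefore work with the Euclidean norm, and all distances below may be read in the pre-conditioned norm. The inexact proximal map $\Prox_\Psi(x,g,\delta)$ is the set of points at which
\[
u\mapsto\ip{g}{u}+\tfrac12\|u-x\|^2+\Psi(u)
\]
is within $\delta$ of its minimum. We will use the following case of \cite[Corollary 2.5]{MGH}:
\begin{equation}\label{eq:absorb}
\Prox_\Psi(x,g+e,0)\subseteq\Prox_\Psi\big(x,g,\tfrac12\|e\|^2\big).
\end{equation}

Let $f:\R^n\to\R$ be convex, $L_f$-smooth, and $L_i$-smooth in block $i$. Assume that $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and let $\delta_1\ge\delta_2\ge\dots\ge0$. Cycle $k$ of I-CBPG passes from $x^{k-1}$ to $x^k$ as follows. For $i=1,\dots,p$, block $i$ of the current point $x$ is replaced by an element of
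\[
\Prox_{\Psi_i/L_i}\big(x_i,\nabla_if(x)/L_i,\delta_k\big).
\]

Until Section \ref{sec:blocks} we take $p=1$ and divide $F$ by $L:=L_1$, so that $f$ is $1$-smooth. Write $P_\delta(x)=\Prox_\Psi(x,\nabla f(x),\delta)$, and let $T(x)$ be the only element of $P_0(x)$. The method now reads $x^k\in P_{\delta_k}(x^{k-1})$.

\begin{lemma}[Available Moves]\label{lem:moves}
\leavevmode
\begin{enumerate}[(i)]
\item $P_\delta(x)$ is contained in the closed ball of radius $\sqrt{2\delta}$ about $T(x)$, with equality if $\Psi=0$.
\item If $\|y-x\|\le\sqrt{2\delta}$, then $T(y)\in P_\delta(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The subproblem is $1$-strongly convex, and for $\Psi=0$ it equals $\frac12\|u-T(x)\|^2$ plus a constant. This gives (i). For (ii), let $e=(x-\nabla f(x))-(y-\nabla f(y))$. Then $T(y)\in\Prox_\Psi(x,\nabla f(x)+e,0)$. Since $\frac12\|\cdot\|^2-f$ is convex and $1$-smooth, $\|e\|\le\|x-y\|$. Now apply \eqref{eq:absorb}.
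\end{proof}

Fix an integer $q\ge2$. A \emph{selection rule} is a possibly randomized procedure that chooses $x^k\in P_{\delta_k}(x^{k-1})$ for $k=1,\dots,N$. It may know $\Psi$, $R$, $N$, and all the tolerances. It learns about $f$ only through the values of $(f,\nabla f)$ at its \emph{queries}. These are the iterates and, before the choice of each $x^k$, up to $q$ adaptively chosen \emph{probes} within distance $\sqrt{2\delta_k}$ of $x^{k-1}$ or of $T(x^{k-1})$.

Thus a rule may take a gradient at a slightly displaced point, and it may test candidates. The restriction to nearby probes excludes running an unrelated solver on the side and walking toward its output. The minimax error is
\[
\cE_N:=\inf_{\text{rules}}\ \sup_{n,f,\Psi,x^0}\ \frac{\mathbb{E}[F(x^N)]-F^*}{LR^2}.
\]

We now define the scalar problem that governs $\cE_N$. A \emph{profile} consists of an index $m\in\{1,\dots,N\}$ and numbers
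\[
m^2\le Z_m<Z_{m+1}<\dots<Z_N\qquad\text{with } Z_k\ge k \text{ for all }k.
\]
Its \emph{cost} is
\[
\sum_{k=m+1}^N2\delta_k\,\frac{Z_k+Z_{k-1}}{Z_k-Z_{k-1}}
=\sum_{k=m+1}^N2\delta_k\,\omega\Big(\log\frac{Z_k}{Z_{k-1}}\Big),\qquad\omega(t):=\coth(t/2).
\]
On $(0,\infty)$ the function $\omega$ is convex, $t\omega(t)$ is increasing, and $2/t\le\omega(t)\le1+2/t$. For $\rho>0$, let $\cZ_N(\rho)$ be the infimum of $Z_N$ over profiles of cost at most $\rho$. The choice $m=N$ costs nothing, so $N\le\cZ_N(\rho)\le N^2$.

One should think of $1/Z_k$ as the accuracy reached at time $k$. Lack of information holds it at $1/m^2$ until time $m$, and exact steps always achieve $1/k$. The cost is the squared distance that an adversary must spend to slow the method to the given profile.

\begin{theorem}[Optimal Selection]\label{thm:main}
For every non-increasing tolerance sequence, every $N\ge1$, and every $\eps\in(0,1/2]$,
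\[
\frac{\eps^3}{512(q+2)^2\,\cZ_N\big((1-\eps)^4R^2\big)}\ \le\ \cE_N\ \le\ \frac{8}{\eps^3\,\cZ_N\big((1-\eps)^{-3}R^2\big)}.
\]
Algorithm \ref{alg} satisfies the upper bound for all $N$ and $R$ at once. The lower bound holds already for $\Psi=0$.
\end{theorem}

\section{The Clipped Momentum Selection}\label{sec:upper}

Fix $\eps\in(0,1/2]$ and put $c=(1-\eps)/\eps$. Our rule maintains an iterate $x$, a momentum vector $w$, and a weight $A\ge1$. For $0\le s\le\sqrt{A/\eps}$, define
\begin{equation}\label{eq:step}
\begin{gathered}
\theta=\frac{s}{A+s},\qquad y=x+\theta w,\qquad G=y-T(y),\qquad a=1-\eps+\eps s,\\
S_s(x,w,A)=\big(T(y),\ (1-\theta)w-(a-1)G,\ A+a\big).
\end{gathered}
\end{equation}
The choice $s=0$ is an exact step, and the largest $s$ is an accelerated step. We take the largest $s$ that the tolerance permits.

\medskip
\begin{algorithm}[H]
\caption{Clipped Momentum Selection}\label{alg}
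$(x^1,w^1,A_1)=(T(x^0),0,1)$\;
\For{$k=2,3,\dots$}{
$(x,w,A)=(x^{k-1},w^{k-1},A_{k-1})$\;
Take the largest $s\in[0,\sqrt{A/\eps}]$ with $\frac{s}{A+s}\|w\|\le\sqrt{2\delta_k}$, and form $y,G$ by \eqref{eq:step}\;
\eIf{$F(T(y))\le F(x)$}{
$(x^k,w^k,A_k)=S_s(x,w,A)$\;
}{
$(x^k,w^k,A_k)=S_0\big(x,\ w-\sqrt{\eps A}\,G,\ A+\sqrt{\eps A}\big)$\;
}
}
\end{algorithm}
\medskip

By Lemma \ref{lem:moves}, this is a selection rule with the two probes $y$ and $T(y)$. It satisfies $F(x^k)\le F(x^{k-1})$.\footnote{The monotonic decrease condition in \cite{MGH} is printed with $f$ in place of $F$. The analysis there uses it for $F$.} We call iteration $k\ge2$ \emph{clipped} if the test succeeds and $s<\sqrt{A/\eps}$. All other iterations, including the first, are \emph{unclipped}.

The analysis uses the potential
\[
\Phi(x,w,A)=A\big(F(x)-F^*\big)+\tfrac12\|x+w-x^*\|^2+\tfrac c2\|w\|^2.
\]
Its first two terms are the usual ones for accelerated methods. The use of extra damping to control weighted squared movement comes from \cite{CD,ACPR}, and the use of a rejected trial point to update the momentum comes from \cite{MFISTA}. Here we need the potential to decrease for every admissible $s$, with the sharp constant in the dissipation as $\eps\to0$. We use the proximal gradient inequality \cite[Lemma 2.3]{FISTA}: for all $y$ and $z$, with $G=y-T(y)$,
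\begin{equation}\label{eq:pg}
F(T(y))-F(z)\le\ip{G}{y-z}-\tfrac12\|G\|^2=\tfrac12\|y-z\|^2-\tfrac12\|T(y)-z\|^2.
\end{equation}

\begin{lemma}[Potential Decrease]\label{lem:potential}
Suppose $F(x)<\infty$ and $0\le s\le\sqrt{A/\eps}$. In the notation of \eqref{eq:step}:
\begin{enumerate}[(i)]
\item $\Phi(S_s(x,w,A))\le\Phi(x,w,A)-\frac c2\theta(2-\theta)\|w\|^2$.
\item If $F(T(y))>F(x)$ and $b=\sqrt{\eps A}$, then $\Phi(x,w-bG,A+b)\le\Phi(x,w,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:pg} with $z=x$ and $z=x^*$, with weights $A$ and $a$. This shows that the first term of $\Phi$ changes by at most
\[
A\theta\ip Gw+a\ip{G}{y-x^*}-\tfrac{A+a}{2}\|G\|^2.
\]
The step subtracts $aG$ from $x+w=y+(1-\theta)w$, so the second term changes by
\[
-a\ip{G}{y-x^*}-a(1-\theta)\ip Gw+\tfrac{a^2}{2}\|G\|^2.
\]
The third term changes by
\[
-\tfrac c2\theta(2-\theta)\|w\|^2-c(a-1)(1-\theta)\ip Gw+\tfrac c2(a-1)^2\|G\|^2.
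\]
Add the three expressions and use $a+c(a-1)=s$. The coefficient of $\ip Gw$ is $A\theta-(1-\theta)s=0$. The coefficient of $\frac12\|G\|^2$ is $(a-1)s-A=\eps s(s-1)-A\le0$.

(ii) Inequality \eqref{eq:pg} with $z=x$ gives $\theta\ip Gw>\frac12\|G\|^2$, so $\theta>0$. With $z=x^*$ it gives $F(x)-F^*\le\ip{G}{y-x^*}-\frac12\|G\|^2$. Hence $\Phi$ changes by at most
\[
-b(1+c-\theta)\ip Gw+\frac b2\big((1+c)b-1\big)\|G\|^2\le\frac{b(1+c)}{2}\Big(b-\frac1\theta\Big)\|G\|^2.
\]
This is non-positive because $b\theta\le bs/A\le1$.
\end{proof}

\begin{lemma}[The Cost of Clipping]\label{lem:clipping}
Algorithm \ref{alg} satisfies $F(x^N)-F^*\le R^2/(2A_N)$ and
\begin{equation}\label{eq:budget}
\sum_{k\le N\text{ clipped}}2\delta_k\,\frac{A_k+A_{k-1}}{A_k-A_{k-1}}\le\frac{R^2}{1-\eps}.
\end{equation}
If $u(k)$ of the first $k$ iterations are unclipped, then
\begin{equation}\label{eq:growth}
A_k\ge\frac{k+1}{2}\qquad\text{and}\qquad A_k\ge\frac{\eps\,u(k)^2}{4}.
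\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:pg}, $\Phi(x^1,0,1)\le R^2/2$. By Lemma \ref{lem:potential} the potential never increases, which proves the first claim. In a clipped iteration $\theta\|w\|=\sqrt{2\delta_k}$. If $\delta_k>0$, then $s>0$ and the potential falls by at least
\[
c\,\delta_k\Big(\frac{2A}{s}+1\Big)\ge(1-\eps)\delta_k\Big(\frac{2A}{a}+1\Big)=(1-\eps)\delta_k\,\frac{A_k+A_{k-1}}{A_k-A_{k-1}},
\]
where we used $a\ge\eps s$. Summing gives \eqref{eq:budget}.

Every iteration $k\ge2$ adds at least $1-\eps\ge1/2$ to $A$. An unclipped one adds $1-\eps+\sqrt{\eps A}$, and hence adds at least $\sqrt\eps/2$ to $\sqrt A$. Since $A_1=1$, this gives \eqref{eq:growth}.
\end{proof}

The sum \eqref{eq:budget} omits the unclipped iterations, wherever they occur. The cost of a profile omits only an initial segment. The next lemma bridges this difference using the monotonicity of the tolerances. Its proof is in the appendix.

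\begin{lemma}\label{lem:technical}
Let $0<A_1<\dots<A_N$. Label each index clipped or unclipped, with $1$ unclipped, and suppose that \eqref{eq:budget} and \eqref{eq:growth} hold. Then $\cZ_N\big((1-\eps)^{-3}R^2\big)\le16A_N/\eps^3$.
\end{lemma}

Lemmata \ref{lem:clipping} and \ref{lem:technical} together prove the upper bound in Theorem \ref{thm:main}.

When $\Psi=0$ and monotonicity is not required, the same bound needs no probes. Always accept $S_s$, as Lemma \ref{lem:potential}(i) permits. Take as iterates the points $y$ of iterations $2,\dots,N$, followed by $x^N$. These are valid selections by Lemma \ref{lem:moves}(i).

\section{A Lower Bound for Every Selection Rule}\label{sec:lower}

Fix a profile $Z_m,\dots,Z_N$ of cost at most $(1-\eps)^4R^2$. We convert it into a hard function. As in \cite{NY,GN}, this function is a smoothed maximum of affine pieces. As in \cite{WS}, a random rotation hides their directions. A first group of pieces delays the rule until time $m$ in the classical way. A second group, with slopes taken from the profile, keeps each further direction hidden until the rule has moved far enough.

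Set
\[
K=\frac{16(q+2)^2}{\eps^2},\qquad V_k=K(Z_k+\eps k),\qquad\sigma=\frac{\eps R^2}{8},\qquad\gamma_*=\frac{\sqrt\sigma}{V_N}.
\]

\begin{lemma}[Decreasing Slopes]\label{lem:slopes}
There are indices $m=n_0<\dots<n_J=N$ and numbers $\gamma_1>\dots>\gamma_J\ge\gamma_*$ such that, with $I_j=\{n_{j-1}+1,\dots,n_j\}$ and $\Delta_j=V_{n_j}-V_{n_{j-1}}$,
\begin{equation}\label{eq:slopes}
\sum_{k\in I_j}\sqrt{2\delta_k}\le(1-\eps)\gamma_j\Delta_j,\qquad
\sum_{j=1}^J\gamma_j^2\big(V_{n_j}^2-V_{n_{j-1}}^2\big)\le(1-\eps)R^2+\sigma.
\end{equation}
Here $J=0$ if $m=N$.
\end{lemma}

\begin{proof}
Begin with the singletons $\{k\}$ and the slopes
\[
\max\Big\{\gamma_*,\ \frac{\sqrt{2\delta_k}}{(1-\eps)(V_k-V_{k-1})}\Big\}.
\]
The first inequality in \eqref{eq:slopes} is then clear. We have $V_k\le(1+\eps)KZ_k$ and $V_k-V_{k-1}\ge K(Z_k-Z_{k-1})$. So the second sum is at most $\sigma+(1+\eps)(1-\eps)^2R^2$, which proves the second inequality.

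Now pool adjacent violators. If consecutive intervals have slopes $\gamma\le\gamma'$ and increments $\Delta,\Delta'$, merge them and use the slope $(\Delta\gamma+\Delta'\gamma')/(\Delta+\Delta')$. This preserves the first inequality. In the second sum, the two intervals have weights $\Delta t$ and $\Delta't'$, where $t<t'$ are the sums of $V$ at their endpoints. The new slope is at most the mean of $\gamma,\gamma'$ under these weights. By Jensen's inequality the sum does not increase. The process ends with strictly decreasing slopes.
\end{proof}

Put $W_j=V_{n_j}-V_m$ and $h=\sigma/V_N$. Define heights $h_j$ and slopes $g_j>0$ by
\[
h_{J+1}=h,\qquad h_j=h_{j+1}+\gamma_j^2\Delta_j,\qquad\sum_{i=1}^jg_i^{-2}=\gamma_j^{-2}\qquad(1\le j\le J).
\]
For the first group of pieces, set
\[
M=1+(q+1)m,\qquad H=\frac{R^2}{Km^2},\qquad g_0=\sqrt{\frac{H}{2M}},\qquad H_t=H+2g_0^2(M+1-t).
\]
By \eqref{eq:slopes}, $h_1\le\sigma/V_m+R^2/(2V_m)\le H$. Thus
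\[
2H=H_1>\dots>H_{M+1}=H\ge h_1\ge\dots\ge h_{J+1}=h.
\]
Given orthonormal vectors $d_1,\dots,d_M,e_1,\dots,e_J$ in $\R^n$, define
\[
\begin{gathered}
\varphi(x)=\max\Big\{0,\ \max_{1\le t\le M}\big(H_t-g_0\ip{d_t}{x}\big),\ \max_{1\le j\le J}\big(h_j-g_j\ip{e_j}{x}\big)\Big\},\\
f(x)=\min_u\big\{\varphi(u)+\tfrac12\|u-x\|^2\big\},\qquad\Psi=0,\qquad x^0=0.
\end{gathered}
\]
The Moreau envelope $f$ is convex and $1$-smooth. The minimum in its definition is attained at $T(x)=x-\nabla f(x)$. In particular $f(x)\ge\varphi(T(x))$, and
\begin{equation}\label{eq:drift}
T(x)-x\in\operatorname{conv}\{0,\ g_0d_1,\dots,g_0d_M,\ g_1e_1,\dots,g_Je_J\}.
\end{equation}

\begin{lemma}[Distance to the Minimizer]\label{lem:radius}
The minimum of $f$ is $0$, and it is attained at a point $x^*$ with $\|x^*\|\le R$.
\end{lemma}

\begin{proof}
All pieces vanish at $x^*=\sum_t(H_t/g_0)d_t+\sum_j(h_j/g_j)e_j$. Since $M\le(q+2)m$, the first sum has squared norm at most $8M^2H\le\eps R^2/2$. If $J\ge1$, two summations by parts give
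\begin{align*}
\sum_{j=1}^J\frac{h_j^2}{g_j^2}
&=\sum_{j=1}^J\Delta_j(h_j+h_{j+1})+\frac{h^2}{\gamma_J^2}
=\sum_{j=1}^J\gamma_j^2\big(W_j^2-W_{j-1}^2\big)+2hW_J+\frac{h^2}{\gamma_J^2}\\
&\le\big[(1-\eps)R^2+\sigma\big]+2\sigma+\sigma=(1-\eps/2)R^2.
\end{align*}
The inequality uses \eqref{eq:slopes} and $W_j^2-W_{j-1}^2\le V_{n_j}^2-V_{n_{j-1}}^2$.
\end{proof}

Number the nonzero pieces and their directions $1,\dots,M+J$ in the order listed. Let $f_\nu$ be the Moreau envelope of the maximum of $0$ and the first $\nu$ pieces. By repeating probes, we may assume that each iteration has exactly $q+1$ queries, the last being its iterate. List all queries as $y_1=x^0,y_2,\dots$, so that $y_M=x^m$. Put $\nu(t)=t$ for $0\le t\le M$, and $\nu(t)=M+j$ if $y_t$ belongs to an iteration in $I_j$.

Let $\bar g=\max_{0\le j\le J}g_j$, and choose $\tau>0$ with
\[
\tau\le\min_{0\le j\le J}g_j,\qquad2\bar g\tau<\min\{g_0^2,\gamma_*^2\}.
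\]
Call $y_t$ \emph{blind} if its inner product with every direction numbered above $\nu(t-1)$ has absolute value at most $\tau$.

\begin{lemma}[Slow Discovery]\label{lem:blind}
If $y_1,\dots,y_t$ are blind, then $f(y_t)\ge h$, and $(f,\nabla f)$ agrees with $(f_{\nu(t)},\nabla f_{\nu(t)})$ at $y_t$.
\end{lemma}

\begin{proof}
Let $z=T(y_t)$. It suffices to find a piece numbered at most $\nu(t)$ whose value at $z$ is at least $h$ and strictly exceeds the values of all pieces numbered above $\nu(t)$. Deleting the latter then leaves $\varphi$ unchanged near $z$. By convexity it changes neither the proximal point of $y_t$ nor the value of the envelope there.

Suppose first that $t\le M$. By blindness and \eqref{eq:drift}, piece $t$ has value at least
\[
H_t-g_0(\tau+g_0)=H_{t+1}+g_0^2-g_0\tau
\]
at $z$. Each later piece has value at most $H_{t+1}+\bar g\tau$. The choice of $\tau$ settles this case.

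For $t>M$, consider the linear functionals
\[
\Lambda_j(x)=\sum_{i=1}^j\frac{\ip{e_i}{x}}{g_i},\qquad\Lambda_0=0.
\]
For $j\ge1$, the norm of $\Lambda_j$ is $1/\gamma_j$. By \eqref{eq:drift}, an exact step increases $\Lambda_j$ by at most $1$, whichever pieces are active. Hence every query $y$ of iteration $k$ satisfies
\begin{equation}\label{eq:speed}
\Lambda_j(y)\le\Lambda_j(x^{k-1})+1+\sqrt{2\delta_k}/\gamma_j.
\end{equation}

We claim that $\Lambda_j(y)\le W_j-2$ whenever $y$ is one of $y_1,\dots,y_t$ and belongs to an iteration in $I_j$. We use induction on $j$. The inductive hypothesis, or $\Lambda_0=W_0=0$ when $j=1$, and the blindness of $x^{n_{j-1}}$ give
\[
\Lambda_j(x^{n_{j-1}})\le W_{j-1}+\tau/g_j\le W_{j-1}+1.
\]
By \eqref{eq:speed} and \eqref{eq:slopes},
\[
\Lambda_j(y)\le W_{j-1}+1+|I_j|+(1-\eps)\Delta_j\le W_j-2,
\]
since $\eps\Delta_j\ge K\eps^2|I_j|\ge|I_j|+3$. This proves the claim.

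Now let $y_t$ belong to an iteration in $I_j$, so that $\Lambda_j(z)\le W_j-1$. Summation by parts gives $\sum_{i\le j}h_i/g_i^2=W_j+h_{j+1}/\gamma_j^2$. The weights $\gamma_j^2/g_i^2$ for $1\le i\le j$ sum to one, and
\[
\sum_{i=1}^j\frac{\gamma_j^2}{g_i^2}\big(h_i-g_i\ip{e_i}{z}\big)=h_{j+1}+\gamma_j^2\big(W_j-\Lambda_j(z)\big)\ge h_{j+1}+\gamma_*^2.
\]
So one of these pieces has value at least $h_{j+1}+\gamma_*^2$. Each piece numbered above $M+j$ has value at most $h_{j+1}+\bar g\tau$, which is smaller.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix a rule, and draw the orthonormal directions uniformly at random, independently of its random seed. By \eqref{eq:drift}, every query has norm at most $\bar r=\sum_{k\le N}(\bar g+\sqrt{2\delta_k})$.

Consider a simulated run with the same seed, in which query $t$ is answered using $f_{\nu(t)}$. Replace a simulated query by $0$ if it is undefined or has norm above $\bar r$. The $t$th simulated query depends only on the seed and the first $\nu(t-1)$ directions. Conditionally on these, each later direction is uniform on the unit sphere of a subspace of dimension at least $n-M-J$. Its inner product with the query therefore has second moment at most $\bar r^2/(n-M-J)$.

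None of $\bar r,\tau,M,J$ depends on $n$. By Markov's inequality and a union bound, for large $n$ all simulated queries are blind with probability at least $1/2$. On this event, induction and Lemma \ref{lem:blind} show that the simulated and true runs coincide, and that $f(x^N)\ge h$. Consequently, for some fixed choice of directions,
\[
\mathbb{E}[f(x^N)]\ge\frac h2\ge\frac{\sigma}{4KZ_N}=\frac{\eps^3R^2}{512(q+2)^2Z_N}.
\]
By Lemma \ref{lem:radius} this instance is admissible and has optimal value $0$. Taking the infimum of $Z_N$ over profiles finishes the proof.
\end{proof}

The coercivity assumed in \cite{MGH} does not affect this bound. Replace $\varphi$ by $\max\{\varphi,\zeta\|\cdot-x^*\|\}$ with $\zeta=h/(\bar r+\bar g+R)$. This changes no answer in a run with blind queries, and it makes $f$ coercive with the unique minimizer $x^*$.

\section{Optimal Rates for Fixed and Decreasing Tolerances}\label{sec:rates}

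\subsection{One Block}

By $\omega(t)\ge2/t$ and the Cauchy--Schwarz inequality, every profile of cost at most $\rho$ satisfies
\begin{equation}\label{eq:cs}
\log\frac{Z_N}{Z_j}\ge\frac4\rho\Big(\sum_{k=j+1}^N\sqrt{\delta_k}\Big)^2\qquad(m\le j\le N).
\end{equation}
In each case below, an explicit profile nearly attains this bound. We begin with a fixed tolerance. The tolerance needed to reach the exponent $2$ at time $N$ turns out to be asymptotically $R^2\log N/(4N^2)$.

\begin{theorem}[Optimal Rate: Fixed Tolerances]\label{thm:fixed}
Fix $\beta>0$. If $\delta_k=\beta R^2\log N/(4N^2)$ for all $k\le N$, then $\cE_N=N^{-\min\{1+\beta,\,2\}+o(1)}$.
\end{theorem}

\begin{proof}
Consider a profile of cost at most $\rho$, and let $j=\lfloor N/\log N\rfloor$. If $m>j$, then $Z_N\ge N^{2-o(1)}$. Otherwise \eqref{eq:cs} and $Z_j\ge j$ give $Z_N\ge N^{1+\beta R^2/\rho-o(1)}$.

Conversely, let $\beta'>\beta R^2/\rho$. Take $m=1$ and $Z_k=N^{1+\beta'k/N}$. By $\omega(t)\le1+2/t$, this profile costs at most $\beta R^2/\beta'+o(1)$, which is eventually below $\rho$. Since also $\cZ_N(\rho)\le N^2$, we obtain $\cZ_N(\rho)=N^{\min\{1+\beta R^2/\rho,\,2\}+o(1)}$. Apply Theorem \ref{thm:main}, and let $\eps\to0$ after $N\to\infty$.
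\end{proof}

\begin{theorem}[Optimal Rate: Decreasing Tolerances]\label{thm:decreasing}
\leavevmode
\begin{enumerate}[(i)]
\item $\cE_N=\cO(1/N^2)$ if and only if $\inf_kk^2\delta_k>0$.
\item If $\delta_k=D/k^2$ with $0<D\le R^2/2$, then for all $N\ge1$,
\[
c_q\Big(\frac{D}{R^2}\Big)^3\le\frac{\cE_N}{\min\big\{1/N,\ e^{R^2/(4D)}/N^2\big\}}\le C\Big(\frac{R^2}{D}\Big)^3.
\]
Here $C$ is an absolute constant and $c_q>0$ depends only on $q$.
\item If $\sum_kk\delta_k<\infty$, and in particular if $\sum_k\sqrt{\delta_k}<\infty$, then $\cE_N=\Theta(1/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the linear profile $Z_k=mk$, whose cost is $\sum_{k=m+1}^N2(2k-1)\delta_k$.

Let $\delta_k=D/k^2$. With $m=\lceil Ne^{-\rho/(4D)}\rceil$, the linear profile costs at most $4D\log(N/m)\le\rho$. For an arbitrary profile of cost at most $\rho$, put $t=\log\frac{N+1}{m+1}$. Then \eqref{eq:cs} gives
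\[
Z_N\ge m^2e^{4Dt^2/\rho}\ge\tfrac14N^2e^{-2t+4Dt^2/\rho}\ge\tfrac14N^2e^{-\rho/(4D)}.
\]
Therefore
\begin{equation}\label{eq:square}
\frac14\le\frac{\cZ_N(\rho)}{\max\{N,\ N^2e^{-\rho/(4D)}\}}\le2.
\end{equation}
Take $\eps=D/R^2$ in Theorem \ref{thm:main}. Both values of $\rho$ that occur there satisfy $|\rho-R^2|\le14D$, which proves (ii).

Since $\cZ_N$ is non-decreasing in the tolerances, \eqref{eq:square} also proves sufficiency in (i). For necessity, suppose $\inf_kk^2\delta_k=0$, and take $\eps=1/2$ and $\rho=R^2/16$. Given an integer $r\ge1$, choose $m$ with $2r^2m^2\delta_m\le\rho$ and put $N=rm$. The linear profile costs at most $2\delta_mN^2\le\rho$, so $\cZ_N(\rho)\le N^2/r$. Hence $N^2\cE_N$ is unbounded.

For (iii), fix $m$ with $4\sum_{k>m}k\delta_k\le R^2/16$. The linear profile gives $\cZ_N(R^2/16)\le mN$ for all $N\ge m$, while $\cZ_N\ge N$ always holds. Finally, monotonicity gives $k\sqrt{\delta_k}\le\sum_j\sqrt{\delta_j}$, and so $\sum_kk\delta_k\le(\sum_k\sqrt{\delta_k})^2$.
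\end{proof}

Thus every positive multiple of $1/k^2$ permits full acceleration, after a delay of roughly $e^{R^2/(4D)}$ iterations. The exponents between $1$ and $2$ appear at tolerances that are smaller by one logarithm.

\begin{theorem}[The Acceleration Threshold]\label{thm:critical}
Let $\delta_k=D/(k^2\log(k+1))$ with $D>0$. Then
\[
\cE_N=\begin{cases}\Theta(1/N)&\text{if }D<R^2/8,\\[1mm] N^{-\frac{16D}{R^2+8D}+o(1)}&\text{if }D\ge R^2/8.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\alpha=16D/(\rho+8D)$. For a profile of cost at most $\rho$, write $\log m=v^2\log N$ with $v\in[0,1]$. Comparison with an integral gives
\[
\sum_{k=m+1}^N\sqrt{\delta_k}=2(1-v)\sqrt{D\log N}+\cO(1),
\]
uniformly in $m$. By \eqref{eq:cs} with $j=m$,
\[
\frac{\log Z_N}{\log N}\ge2v^2+\frac{16D}{\rho}(1-v)^2-o(1)\ge\alpha-o(1).
\]

Conversely, let $\beta\in[1,2)$ with $\beta>\alpha$, and set
\[
m=\lfloor N^{\beta^2/4}\rfloor,\qquad\log Z_k=\beta\sqrt{\log N\cdot\log k}.
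\]
Then $Z_m\ge m^2$, $Z_k\ge k$, and $Z_N=N^\beta$. Moreover $\log(Z_k/Z_{k-1})\ge\beta\sqrt{\log N}/(2k\sqrt{\log k})$. By $\omega(t)\le1+2/t$, the cost is at most
\[
\sum_{k>m}2\delta_k+\frac{8D}{\beta\sqrt{\log N}}\sum_{k=m+1}^N\frac{1}{k\sqrt{\log k}}=\frac{8D(2-\beta)}{\beta}+o(1).
\]
This is eventually below $\rho$ because $\beta>\alpha$. Together with $\cZ_N\ge N$, we obtain $\cZ_N(\rho)=N^{\max\{1,\alpha\}+o(1)}$. If $\rho>8D$, we may take $\beta=1$, so that $\cZ_N(\rho)=N$ for large $N$.

When $D<R^2/8$, apply Theorem \ref{thm:main} with a fixed $\eps$ such that $(1-\eps)^4R^2>8D$. Otherwise let $\eps\to0$ after $N\to\infty$.
\end{proof}

\subsection{Several Blocks}\label{sec:blocks}

For general $p$, a selection rule sees $(f,\nabla f)$ at every intermediate point of a cycle. It makes its $q$ probes at the start of cycle $k$, within distance $\sqrt{2\delta_k}$ of $x^{k-1}$ or of the point obtained by updating its first block exactly. For $p=1$ this is the earlier definition. Let $L_{\min}=\min_iL_i$.

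\begin{theorem}[Acceleration of I-CBPG]\label{thm:blocks}
Let $p\ge1$.
\begin{enumerate}[(i)]
\item The lower bound of Theorem \ref{thm:main} holds for $p$ blocks, on instances with $L=L_1=L_f$. So do the lower bounds of Theorems \ref{thm:fixed}--\ref{thm:critical}. In particular, a worst-case rate $\cO(1/N^2)$ requires $\inf_kk^2\delta_k>0$.
\item If $\inf_kk^2\delta_k\ge25(1+4L_f/L_{\min})^2R^2$, then some selection rule satisfies $F(x^k)\le F(x^{k-1})$ and $F(x^k)-F^*\le4L_fR^2/k^2$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F$ be $L_1$ times the function of Section \ref{sec:lower}, applied to the first block. The first blocks of the queries then form a run of a one-block selection rule.

(ii) Apply Algorithm \ref{alg} to $F/L_f$, viewed as a one-block problem, with $\eps=1/2$ and no clipping. Lemma \ref{lem:clipping} gives $A_k\ge k^2/8$ and the stated rate. It remains to realize each iteration as a cycle of I-CBPG.

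Let $k\ge2$ and $x=x^{k-1}$. The bound $\Phi\le R^2/2$ gives $\|w^{k-1}\|\le R$. Also $\theta\le1/(1+\sqrt{A_{k-1}/2})\le4/k$, so $\|y-x\|\le4R/k$. By \eqref{eq:pg},
\[
\|T(y)-x\|^2\le\|y-x\|^2+\frac{2(F(x)-F^*)}{L_f}\le\frac{48R^2}{k^2}.
\]
The same bound holds with $x$ in place of $y$, and $\|x^1-x^0\|\le2R$. So the probes are permitted, and for every $k\ge1$ we have $x^k=T(y)$ for a point $y$ such that both $y$ and $x^k$ lie within $r=7R/k$ of $x^{k-1}$.

Let $z$ agree with $x^k$ in the blocks before $i$ and with $x^{k-1}$ in the others. Optimality of $T(y)$ gives $L_f(y_i-x_i^k)-\nabla_if(y)\in\partial\Psi_i(x_i^k)$. Equivalently, $x_i^k\in\Prox_{\Psi_i/L_i}(z_i,\nabla_if(z)/L_i+e,0)$, where
\[
L_ie=\nabla_if(y)-\nabla_if(z)-L_f(y_i-x_i^k)-L_i(x_i^k-z_i).
\]
Since $\|y-z\|\le2r$ and $\|y-x^k\|\le2r$, we have $\|e\|\le(1+4L_f/L_i)r\le\sqrt{2\delta_k}$. By \eqref{eq:absorb}, $x_i^k$ is a valid update of block $i$.
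\end{proof}

\section{Conclusion}

For the one-block inexact proximal gradient method, we determined the best worst-case rate that a local selection rule can achieve under any non-increasing tolerance sequence. Clipped momentum attains it, up to a constant factor and an arbitrarily small rescaling of $R$. Among tolerances of order $1/(k^2\log k)$, acceleration begins at the constant $R^2/8$. It is complete exactly when the tolerances are at least of order $1/k^2$.

For two or more blocks our results are less precise. They identify $1/k^2$ as the order needed for full acceleration, but they do not decide whether every positive constant suffices. The rule in Theorem \ref{thm:blocks} is also monotone only from cycle to cycle, and it need not be monotone after each block update.

\appendix
\section{Proof of Lemma \ref{lem:technical}}

\begin{proof}
Put $\lambda=1-\eps$ and $Q=16/\eps^3$. Let $m_0$ be the largest $k\le N$ with $u(k)\ge\eps k$. It exists because $u(1)=1$. By \eqref{eq:growth}, $QA_{m_0}\ge4m_0^2$.

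\medskip\noindent\emph{Case 1: $2m_0\ge N$.} Then $QA_N\ge N^2$, so $m=N$ and $Z_N=QA_N$ form a profile of cost zero.

\medskip\noindent\emph{Case 2: $2m_0<N$.} Set $m=2m_0$. We stretch the clipped iterations over the whole time axis. List them as $k_1<k_2<\cdots$. For $m\le j\le N$, more than $\lambda j$ of the first $j$ iterations are clipped. Hence
\begin{equation}\label{eq:earlier}
\lceil t\rceil\le k_{\lceil t\rceil}\le j\qquad\text{for }0<t\le\lambda j.
\end{equation}
For $0<t\le\lambda N$, let $\mu(t)=\log(A_k/A_{k-1})$ with $k=k_{\lceil t\rceil}$. Define
\[
Z_j=QA_N\exp\Big(-\int_{\lambda j}^{\lambda N}\mu(t)\,dt\Big)\qquad(m\le j\le N).
\]
This sequence is strictly increasing and ends at $QA_N$. By \eqref{eq:earlier}, the integral involves only increments $\log(A_k/A_{k-1})$ with $\lfloor\lambda j\rfloor<k\le N$, each with weight at most one. Therefore
\[
Z_j\ge QA_{\lfloor\lambda j\rfloor}\ge QA_{\lfloor j/2\rfloor}.
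\]
This gives $Z_m\ge m^2$, and by \eqref{eq:growth} it gives $Z_j\ge Qj/4\ge j$. So $Z$ is a profile.

It remains to bound its cost. Let $\bar\mu_j$ be the mean of $\mu$ over $(\lambda(j-1),\lambda j]$, so that $\log(Z_j/Z_{j-1})=\lambda\bar\mu_j$. Since $t\omega(t)$ is increasing and $\omega$ is convex,
\[
\omega(\lambda\bar\mu_j)\le\frac{\omega(\bar\mu_j)}{\lambda}\le\frac1{\lambda^2}\int_{\lambda(j-1)}^{\lambda j}\omega(\mu(t))\,dt.
\]
On this interval $\delta_j\le\delta_{k_{\lceil t\rceil}}$, by \eqref{eq:earlier} and the monotonicity of the tolerances. Multiply by $2\delta_j$ and sum over $j=m+1,\dots,N$. The cost is at most $\lambda^{-2}$ times the left side of \eqref{eq:budget}, and hence at most $R^2/\lambda^3$.
\end{proof}

\end{document}
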